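\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\SeqStr}{\mathsf{SeqStr}}
\newcommand{\SortStr}{\mathsf{SortStr}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\aut}{\mathcal{A}}
\newcommand{\autb}{\mathcal{B}}
\newcommand{\Ack}{\textsc{Ackermann}}

\title{Deciding Single-Parse String Sequence Constraints with Sorting and Deduplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Programs that split a string into pieces often go on to compare the pieces: they sort them, remove duplicates, group them, or look them up in another list. The decidable straight-line theory of string sequences has none of these operations, and one call of sort makes it undecidable. We show that all of them can be supported together in an extension of that theory which we call \emph{single-parse}. It has regular constraints, symbolic indices, and linear arithmetic on the lengths of lists and of individual elements. Its data flow is restricted in three ways: every input string reaches the compared lists by at most one route, no string taken out of these lists is put back, and strings that contain a whole list are inspected only by finite-state means. All comparisons in a formula use one transducer-defined key and one order, either lexicographic or radix (numeric), and whole lists cannot be tested for equality. We prove that satisfiability of single-parse formulas is decidable and \Ack-complete. Hardness holds already for an ascending and a descending stable sort of one list, with three regular constraints. The problem becomes undecidable if any one data-flow restriction is dropped, or if a second key or list equality is allowed.
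\end{abstract}

\section{Introduction}\label{sec:intro}

Much string-processing code has three stages. It cuts a text into a sequence of strings, rearranges the sequence, and prints the result. Query strings are canonicalised by sorting their parameters, headers are merged by removing duplicates, and paths are checked against lists of allowed prefixes. The middle stage compares elements \emph{with each other}, and it makes unboundedly many comparisons.

Hu, Chen, R\"ummer, Song and Wu~\cite{HCRSW25} introduced a theory $\SeqStr$ of string sequences with $\op{split}$, $\op{join}$, $\op{filter}$, $\op{matchAll}$ and integer indices, and proved its straight-line fragment decidable. Following~\cite{CHLRW19,ATVA20}, their procedure pulls cost-enriched finite automata backwards through the program. This covers cutting and printing, but none of their operations compares two elements. The method cannot simply be extended: one call of $\op{sort}$ on three elements makes straight-line satisfiability undecidable (Proposition~\ref{prop:undec}). To our knowledge, no decidable string logic in the literature contains sorting or duplicate removal.

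\smallskip
\noindent\emph{Contributions.}
We define a logic $\SortStr$ that adds to $\SeqStr$ a type of \emph{lists}, whose elements may be compared through a key. Each formula fixes one key function, given by a finite transducer, and either the lexicographic or the radix order on keys. Lists can be stably sorted, grouped, reversed, concatenated, sliced at symbolic indices, and traversed by finite-state loops that maintain a finite-valued dictionary indexed by keys. Duplicate removal, membership, intersection, difference and element comparisons are special cases. These operations may be nested to any depth, and a list may be used any number of times.

The \emph{single-parse} fragment (Definition~\ref{def:sp}) restricts only the traffic between lists and the rest of a straight-line program. A string enters the lists by at most one route, exported strings do not return, and a string that contains a whole list is not measured or indexed symbolically. Every straight-line $\SeqStr$ formula is single-parse. We prove three results.
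\begin{enumerate}
\item Satisfiability of single-parse formulas is decidable, in \Ack{} (Theorem~\ref{thm:main}).
\item It is \Ack-hard for two fixed programs in which only one regular expression varies. One sorts a list twice and uses no arithmetic. The other removes duplicates twice and does not sort (Theorem~\ref{thm:hard}).
\item Dropping any one of the three restrictions makes it undecidable, as does allowing a second key function or equality of lists (Theorem~\ref{thm:tight}).
\end{enumerate}

The procedure is again a backward propagation, but of a different kind of constraint. A \emph{marking constraint} reads a list in three ways at once: from left to right, separately within each class of equal keys, and as an ordered set of keys. Sorting turns a condition of the first kind into conditions of the other two kinds, and the three together are closed under pre-images of all list operations. We then translate marking constraints into vector addition systems. Here the keys cannot be treated as abstract values, because the number of keys that fit between two strings depends on those strings, whose lengths the program can observe. For the radix order this dependence is not even semilinear. We handle it by a normal form for sets of keys that a vector addition system can generate.

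\smallskip
\noindent\emph{Organization.}
Section~\ref{sec:prelim} collects background, and Section~\ref{sec:example} works through an example. The logic is defined in Section~\ref{sec:logic} and decided in Section~\ref{sec:procedure}. Section~\ref{sec:lower} contains the hardness and undecidability proofs. Sections~\ref{sec:related} and~\ref{sec:conc} discuss earlier work and open questions.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Strings and orders.}
The alphabet $\Sigma$ is finite and linearly ordered. In the \emph{lexicographic} order a word precedes its proper extensions, and other pairs are compared at their first difference. The \emph{radix} order compares words first by length and then lexicographically. On decimal numerals without leading zeros it is the numeric order. A \emph{rational function} is a total function on words computed by a finite transducer, possibly nondeterministic and with $\varepsilon$-moves. LIA stands for linear integer arithmetic. The LIA-definable subsets of $\N^d$ are effectively the semilinear ones.

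\smallskip
\noindent\textbf{Automata.}
A \emph{cost-enriched finite automaton} (CEFA)~\cite{ATVA20} is a nondeterministic finite automaton (NFA) whose transitions carry cost vectors. We take costs in $\N^d$ and allow $\varepsilon$-transitions in CEFAs. The language $\Lang(\aut)$ consists of the pairs $(w,\bar c)$ such that some accepting run on $w$ has total cost $\bar c$. If $d=0$, the CEFA is \emph{cost-free} and defines a regular language. The \emph{product} of CEFAs runs them on the same word and juxtaposes their cost vectors. Images and pre-images of CEFA languages under transducers are CEFA languages, by the usual product construction. For states or sets of states $p,q$, we write $\aut[p,q]$ for $\aut$ with $p$ as initial and $q$ as final states. By Parikh's theorem~\cite{Parikh66}, the set of costs of accepting runs is effectively semilinear.

Every sentence of monadic second-order logic (MSO) on finite labelled trees of bounded degree has an equivalent nondeterministic top-down tree automaton~\cite{TW68}. The translation is primitive recursive.

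\smallskip
\noindent\textbf{Vector addition systems.}
A \emph{vector addition system with states} (VASS) is a finite automaton with counters over $\N$. Each transition increments one counter, decrements one positive counter, or leaves the counters alone. The \emph{reachability problem} asks for a run from the initial state to the final state that begins and ends with all counters zero. It is decidable~\cite{Mayr84}, belongs to \Ack~\cite{LS19}, and is \Ack-hard~\cite{CO21,Leroux21}. The class \Ack{} is closed under primitive recursive reductions~\cite{Schmitz16}, which are the reductions we use.

Designate $d$ counters of a VASS as outputs. Consider the runs from the initial state with all counters zero to the final state with all other counters zero. Their output vectors form a \emph{Petri set}. Semilinear sets are Petri sets, and Petri sets are effectively closed under three operations:
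\begin{itemize}
\item product, by running two systems one after the other;
\item projection, by draining a counter at the end;
\item intersection, by forming the product and then decrementing corresponding outputs together while incrementing a fresh output.
\end{itemize}
Nonemptiness of a Petri set is an instance of reachability.

\section{Motivating Example}\label{sec:example}

The following JavaScript function screens a query string. Parameters are compared by name, and \texttt{dedup} keeps the first parameter of each name.
\begin{verbatim}
  function handle(q, n) {
    const a = q.split("&");
    const b = dedup(a.toReversed());     // last value wins
    if (b.length > n) return;
    const c = a.toSorted(byName).slice(0, n);
    if (/admin=1/.test(c.join("&"))) return;
    assert(!/admin=1/.test(b.join("&")));
  }
\end{verbatim}
Let the key of a string be its part before the first \texttt{=}, and let $e$ match the strings containing \texttt{admin=1}. The assertion can fail exactly when the following is satisfiable:
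\begin{gather*}
A=\op{list}(\op{split}_{\&}(q))\ \wedge\ B=\op{dedup}(\op{rev}(A))\ \wedge\ C=\op{sort}(A)[0,n]\ \wedge\\
\op{len}(B)\le n\ \wedge\ \op{join}_{\&}(\op{seq}(C))\notin e\ \wedge\ \op{join}_{\&}(\op{seq}(B))\in e .
\end{gather*}
Here $\op{list}$ and $\op{seq}$ only change the type of their argument. One solution is $q={}$\texttt{a=\&a=\&admin=1} with $n=2$. If $\op{sort}(A)$ is replaced by $\op{sort}(B)$, there is no solution for any $n$ and any length of $q$.

Both formulas are single-parse, and our procedure treats the first as follows.
\begin{enumerate}
\item The two regular constraints are pulled back through $\op{join}$. They become finite automata reading $C$ and $B$.
\item The automaton on $C$ is pulled back to $\op{sort}(A)$, where the slice is a marked set of positions. We then record, for each name, the state changes that its parameters can cause when read in the order of $A$. These changes must fit together in the order of the names.
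\item The list $B$ becomes the set of positions of $A$ that are last among those with their name.
\item Only $A$ is left. One VASS generates its pattern of equal names, another generates the set of names, and the two must agree on how many names of each kind there are.
\end{enumerate}

\section{A Theory of String Sequences with Comparisons ($\SortStr$)}\label{sec:logic}

There are four types: integers $i,j$, strings $x,y$, sequences $s$, and lists $L$. Both sequences and lists denote finite sequences of strings, and they differ only in the operations available. Each formula specifies a rational \emph{key function} $\kappa:\Sigma^*\to\Sigma^*$ and an order $\le$ on keys, which is lexicographic or radix. Examples of $\kappa$ are the identity, conversion to lower case, extraction of a field, removal of leading zeros, and $u\mapsto a^{|u|}$. We write $K(L)$ for the set of keys of elements of $L$. A \emph{class} of $L$ is the set of positions that have a given key from $K(L)$.

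A \emph{key formula} $\psi(Z_1,\dots,Z_n)$ is an MSO formula with atoms $k\in Z$, $k=k'$, $k\le k'$, and $k\in e$ for regular expressions $e$. If the order is lexicographic, we also allow the atom ``$k$ is a prefix of $k'$''. The $Z_i$ denote finite sets of strings, and quantifiers range over the elements and subsets of $Z_1\cup\dots\cup Z_n$. Key formulas with different arguments can be conjoined after relativising their quantifiers.

\smallskip
\noindent\emph{Operations on strings and sequences.}
We keep the operations of $\SeqStr$~\cite{HCRSW25}:
\[
\begin{array}{l}
x=u\mid y\cdot y'\mid T(y)\mid\op{nth}(s,i)\mid\op{join}_u(s),\\[2pt]
s=(u_1,\dots,u_n)\mid(x)\mid s'\cdot s''\mid s'[i\to x]\mid s'[i,j]\mid
\op{filter}_e(s')\mid\op{split}_e(x)\mid\op{matchAll}_e(x).
\end{array}
\]
Here $u,u_1,\dots,u_n$ are constants, $T$ is a finite transducer, and $i,j$ are integer variables or constants. Indices start at $0$. The element $\op{nth}(s,i)$ is defined if $i$ is in range. The slice $s[i,j]$ is defined if moreover $j\ge0$. It consists of the $j$ elements from index $i$ on, or of all of them if fewer remain. The write $s[i\to x]$ has no effect if $i$ is out of range. About $\op{join}$, $\op{filter}$, $\op{split}$ and $\op{matchAll}$ we use only that they are computed by finite transducers when sequences are written with separators~\cite[Appendix~A]{HCRSW25}.

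\smallskip
\noindent\emph{Operations on lists.}
The \emph{imports} $L=\op{list}(s)$ and $L=[x]$ turn a sequence or a single string into a list. The \emph{exports} are $s=\op{seq}(L)$ and $x=\op{nth}(L,i)$. The \emph{list operations} are the following.
\begin{itemize}
\item Concatenation $L_1\cdot L_2$, reversal $\op{rev}(L_0)$ of the order of the elements, and slicing $L_0[i,j]$.
\item $\op{sort}(L_0)$ lists the classes of $L_0$ in increasing order of their keys. The order within each class is preserved, so the sort is stable.
\item $\op{group}(L_0)$ lists the classes in the order of their first positions, again preserving the order within each class.
\item $\op{scan}_M(L_0,\dots,L_n)$ runs a loop $M$ over $L_0$, as defined next.
\end{itemize}

A loop $M$ has a finite set $Q$ of control states, starting in $q_0$. It also has a dictionary from keys to a finite set $V$, initially $v_0$ everywhere. On each element $u$ of $L_0$, from left to right, it evaluates finitely many tests of the following forms:
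\begin{description}
\item[(T1)] $u$ matches a regular expression;
\item[(T2)] the preceding element of $L_0$ exists and has the same key as $u$;
\item[(T3)] $\psi(\kappa(u),K(L_0),\dots,K(L_n))$, for a key formula $\psi$ with a free element variable.
\end{description}
The control state, the dictionary entry of $\kappa(u)$ and the test results determine the next state, the new entry of $\kappa(u)$, and an action. The action either drops $u$ or appends $f(u)$ to the output. Here $f$ is one of finitely many rational functions with $\kappa\circ f=\kappa$, for instance the identity.

\begin{example}
The operation $\op{dedup}$ keeps the first element of each class, like \texttt{[...new Set(a)]} in JavaScript. It is a scan with two dictionary values. Test (T1) gives $\op{filter}_e$ on lists, and (T2) gives the Unix \texttt{uniq}. Test (T3) selects the elements whose keys occur, or do not occur, in another list. For the lexicographic order it also selects those whose keys have a prefix among the keys of another list. Applying (T3) to one-element slices and taking the length of the result expresses \texttt{includes}, \texttt{indexOf}, and equality and order tests between the keys of two elements.
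\end{example}

\noindent\emph{The logic.}
A $\SortStr$ formula is a conjunction of \emph{definitions} and a \emph{condition}. A definition equates a variable with one of the above operations applied to variables. Nested terms abbreviate definitions of fresh variables. The condition is a Boolean combination of constraints $x\in e$ and linear constraints over integer variables and the lengths $\op{strlen}(x)$, $\op{seqlen}(s)$ and $\op{len}(L)$. A definition whose right-hand side is undefined is false.

The \emph{flow graph} has the non-integer variables as vertices. It has one edge from $v$ to $v'$ for each occurrence of $v$ in the definition of $v'$. A formula is \emph{straight-line} if no variable is defined twice and the flow graph is acyclic. Non-integer variables without a definition are \emph{inputs}.

\begin{proposition}\label{prop:undec}
Satisfiability of straight-line formulas is undecidable, for either order. This holds even if $\kappa$ is the identity and the only comparison is one call of $\op{sort}$ on three elements.
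\end{proposition}
\begin{proof}
Let the morphisms $f,g:A^*\to B^*$ be an instance of Post's correspondence problem (PCP), and let $0<1<2$ be consecutive new letters. For an input $x\in A^+$, require that
\[
\op{join}_\varepsilon\bigl(\op{seq}(\op{sort}([f(x)0]\cdot[g(x)1]\cdot[f(x)2]))\bigr)\in B^*0B^*1B^*2 .
\]
This says that $f(x)0<g(x)1<f(x)2$. In either order, a word strictly between $f(x)0$ and $f(x)2$ begins with $f(x)0$ or $f(x)1$. Hence the constraint holds exactly when $f(x)=g(x)$. \qed
\end{proof}

The reduction compares several different readings of one string. Our fragment excludes this.

\begin{definition}[Single-parse fragment]\label{def:sp}
A string or sequence variable is a \emph{source} if the flow graph has a path from it to a list variable. The \emph{bulk} variables form the least set of string and sequence variables that contains
\begin{itemize}
\item the argument $s$ of each import $\op{list}(s)$, and those with a path to such an $s$;
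\item those defined by an export $\op{seq}(L)$;
\item those whose definition has a bulk argument.
\end{itemize}
A straight-line formula is \emph{single-parse} if it satisfies the following.
\begin{description}
\item[(S1)] Each source has exactly one edge that leads to a source or a list variable.
\item[(S2)] No source is defined by an export.
\item[(S3)] No bulk variable is an argument of $\op{strlen}$, of $\op{seqlen}$, or of an operation with a non-constant integer argument.
\end{description}
\end{definition}

Without list variables there are no sources and no bulk variables, so the fragment contains all straight-line $\SeqStr$ formulas. List variables may be copied, measured and indexed freely. An element $\op{nth}(L,i)$ is not bulk, so any straight-line $\SeqStr$ constraint can be imposed on it. Bulk variables may still be copied, transduced, split, joined and matched against regular expressions.

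\section{The Decision Procedure}\label{sec:procedure}

\begin{theorem}\label{thm:main}
Satisfiability of single-parse $\SortStr$ formulas is decidable and belongs to \Ack. The key function and the choice between lexicographic and radix order are part of the input.
\end{theorem}

We first remove strings and sequences (Section~\ref{sec:strings}), then remove the list definitions (Section~\ref{sec:preimage}), and finally translate what is left into a VASS (Sections~\ref{sec:vass} and~\ref{sec:keys}). To ``guess'' means to form a finite disjunction.

\subsection{From formulas to marking constraints}\label{sec:strings}

A \emph{marking} of a list is a set of its positions. For a marking $X$, let $K(X)$ be the set of keys at those positions. A tuple $\bar X=(X_1,\dots,X_n)$ of markings of one list labels each position by a vector in $\{0,1\}^n$. We write $w(\bar X)$ for the resulting word. Its subword at the positions with key $k$ is the \emph{class word} $w_k(\bar X)$.

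\begin{definition}\label{def:marking}
A \emph{marking constraint} is a positive Boolean combination of the atoms below, in which all markings and some integer variables are existentially quantified. Each marking belongs to a specified list variable, and $R$ denotes a regular language.
\begin{description}
\item[(G)] $w(\bar X)\in R$, for markings $\bar X$ of one list.
\item[(C)] $w_k(\bar X)\in R$ for all $k\in K(L)$, for markings $\bar X$ of one list $L$.
\item[(K)] $\psi(K(X_1),\dots,K(X_n))$, for a key formula $\psi$ and markings of any lists.
\item[(E)] Every element at a position of $X$ belongs to $R$.
\item[(P)] $X$ has exactly one position, and the element $u$ there satisfies $(u,\bar c)\in\Lang(\aut)$, for a CEFA $\aut$ and integer variables $\bar c$.
\item[(N)] An LIA formula over integer variables and cardinalities $|X|$.
\end{description}
\end{definition}

We introduce several auxiliary markings without further comment. The full marking and Boolean combinations of markings are defined by (G) atoms. The positions whose elements lie in a regular language are defined by two (E) atoms, one for the marking and one for its complement. Finally, let
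\[
[\bar X\in R]
\]
be the union of the classes whose class word lies in $R$. A (C) atom defines this marking: in each class, either the new bit is always $1$ and the remaining bits spell a word of $R$, or it is always $0$ and they do not.

\begin{lemma}\label{lem:strings}
Every single-parse formula can be transformed into an equisatisfiable conjunction of its definitions by list operations and a marking constraint.
\end{lemma}
\begin{proof}
Encode a sequence $(u_1,\dots,u_n)$ as $u_1\dag\cdots u_n\dag$, where $\dag$ is a new letter. Guess a disjunct of the condition in disjunctive normal form. Replace each $\op{strlen}$ and $\op{seqlen}$ term by the cost of a CEFA. Treat variables defined by constants as inputs with regular constraints, and add regular constraints saying that all encodings are well formed. By taking products we keep exactly one CEFA constraint on each string or sequence variable. By (S3), the constraints on bulk variables are cost-free. We maintain this invariant.

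Each operation on strings and sequences is recognised by a finite automaton with costs that has a one-way tape for each non-integer argument and one for the result. An LIA formula relates the costs to the integer arguments. For $s[i,j]$, the automaton cuts $s$ into three sequences, copies the middle one, and counts their lengths $c_1,c_2,c_3$. The formula is
\begin{equation}\label{eq:slice}
c_1=i\ \wedge\ c_2+c_3\ge1\ \wedge\ j\ge0\ \wedge\ c_2=\min(j,c_2+c_3).
\end{equation}
For $\op{nth}$ and for a write in range, it counts the elements before the selected one. For a write out of range, it counts all elements. The other operations need no costs. If all integer arguments are constants, the counting is done in the finite control, so again no costs are needed.

\emph{Backward phase.} Consider the string and sequence variables that are not sources and are not defined by exports. We remove them in reverse topological order, as in~\cite{ATVA20,HCRSW25}. Let $y$ be the next one and $\aut$ its constraint. It is not an argument of any remaining definition.
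\begin{itemize}
\item If $y$ is an input, Parikh's theorem turns its constraint into an LIA formula.
\item If $y$ has one non-integer argument, compose the automaton of the operation with $\aut$ and project onto the argument tape.
\item If $y=y_1\cdot y_2$, guess the state of $\aut$ between the two parts and add their costs.
\item If $y=s[i\to x]$, guess whether $i$ is in range. If it is not, impose $\aut$ and the range condition on $s$. If it is, guess states $p,q$ and impose $\aut[p,q]$ on $x$. On $s$ impose the CEFA that simulates $\aut$, except that it jumps from $p$ to $q$ over the element with index $i$. Add the two simulated costs.
\end{itemize}
If $y$ has a bulk argument, then $y$ is bulk and its integer arguments are constants. So the invariant is preserved.

\emph{Forward phase.} By (S2), all non-integer arguments of sources are sources. By (S1), each source now occurs as an argument exactly once. Take a defined source $y$ whose non-integer arguments are inputs. These are distinct and occur nowhere else, except in their own constraints. Form the product of their CEFAs with the automaton of the operation, keep all costs, and project onto the result tape. The resulting CEFA describes exactly the possible values of $y$ together with those costs. So we may delete the arguments and make $y$ an input. We repeat this until all sources are inputs. The invariant is preserved, because a bulk source has only bulk arguments and constant integer arguments.

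The remaining string and sequence variables are inputs used in a single import, or are defined by exports. We make each imported list an input and move the constraints to the lists. For $L=[x]$ we add $\op{len}(L)=1$. Apart from LIA, two kinds of constraint result.

The first says that an NFA $\aut$ accepts the encoding of $L$. For each pair $p,q$ of states, mark the positions whose element $u$ has $u\dag\in\Lang(\aut[p,q])$. A (G) atom then asks for a matching chain of pairs from an initial to a final state.

The second is $(\op{nth}(L,i),\bar c)\in\Lang(\aut)$. Use a (P) atom on a marking $X$, a (G) atom saying that $Y$ consists of the positions before $X$, and $|Y|=i$.

Finally, $\op{len}(L)$ is the cardinality of the full marking of $L$. \qed
\end{proof}

\subsection{Computing the pre-images under list operations}\label{sec:preimage}

Test (T2) mixes the order of the whole list with its classes. The next lemma separates the two. It is a known fact about data automata~\cite{BS10}, and we include a short proof.

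\begin{lemma}\label{lem:adjacent}
The set of positions that have the same key as their predecessor can be defined by auxiliary markings and atoms \textup{(G)} and \textup{(C)}.
\end{lemma}
\begin{proof}
A \emph{link} is a pair $p<p'$ of consecutive positions of a class. It is \emph{short} if $p'=p+1$. Use markings to give each position two values $\op{in}(p),\op{out}(p)\in\{\bot,0,1,2,3\}$. A (C) atom requires that $\op{in}$ is $\bot$ exactly at the first position of each class, that $\op{out}$ is $\bot$ exactly at the last, and that $\op{out}(p)=\op{in}(p')$ for each link. Call this common value the colour of the link. A (G) atom requires, for adjacent positions, that
\[
\op{out}(p)=0\iff\op{in}(p+1)=0,\qquad
\op{out}(p)\in\{1,2,3\}\implies\op{in}(p+1)\ne\op{out}(p).
\]

Such values exist. Give the short links colour $0$. Any other link $(p,p')$ only has to differ in colour from the link entering $p+1$ and the link leaving $p'-1$, and neither is $(p,p')$ itself. This conflict graph has degree at most two, so the colours $1,2,3$ suffice.

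In any solution, the second requirement gives every short link colour $0$. Let $P$ be the set of left ends of links of colour $0$. By the first requirement, their right ends form the set $\{p+1:p\in P\}$. The lengths of these $|P|$ links therefore sum to $|P|$, so all of them are short. The desired set is thus $\{p:\op{in}(p)=0\}$. \qed
\end{proof}

\begin{lemma}\label{lem:preimage}
Let $\Phi$ be a marking constraint, and let $L=t$ be a definition by a list operation in which $L$ is not an argument. One can compute a marking constraint equivalent to $\exists L\,(L=t\wedge\Phi)$.
\end{lemma}
\begin{proof}
In each case we represent the markings of $L$ by markings of the arguments, and translate the atoms that mention them. For a (G) or (C) atom on $\bar X$, let $\aut$ be an NFA without $\varepsilon$-transitions for its language, with initial states $I$ and final states $F$. Put $R_{p,q}=\Lang(\aut[p,q])$.

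\paragraph{Pre-image under reversal.}
Reverse the markings, and reverse the languages in the (G) and (C) atoms. Nothing else changes.

\paragraph{Pre-image under $\op{sort}$ and $\op{group}$.}
Transport the markings along the permutation between the positions of $L$ and $L_0$. This preserves elements, keys and cardinalities. It also preserves class words, since the order within classes is unchanged. So only (G) atoms need a translation.

On $L_0$, introduce the markings $Y_{p,q}=[\bar X\in R_{p,q}]$. On $L$, the word $w(\bar X)$ is the concatenation of the class words in some order $k_1,\dots,k_r$ of the keys. Hence $\aut$ accepts it if and only if
\begin{equation}\label{eq:chain}
\text{there are }q_0\in I,\ q_1,\dots,q_r\text{ with }q_r\in F\text{ and }k_i\in K(Y_{q_{i-1},q_i})\text{ for }1\le i\le r.
\end{equation}
For $\op{sort}$, the keys are those of $K(L_0)$ in increasing order. Then \eqref{eq:chain} is a key formula, whose set quantifiers assign a pair of states to each key.

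For $\op{group}$, mark the first position of each class of $L_0$ by a (C) atom. Then \eqref{eq:chain} is a (G) atom on $L_0$. Its automaton ignores the unmarked positions, and may move from $p$ to $q$ at a marked position that belongs to $Y_{p,q}$.

\paragraph{Pre-image under concatenation.}
A marking $X$ of $L_1\cdot L_2$ is a pair of markings $X^1$ of $L_1$ and $X^2$ of $L_2$. Replace $K(X)$ by $K(X^1)\cup K(X^2)$ and $|X|$ by $|X^1|+|X^2|$. An (E) atom is imposed on both parts. A (P) atom is imposed on one part, with the other part empty. A (G) atom becomes
\[
\bigvee_q\ \bigl(w(\bar X^1)\in R_{I,q}\wedge w(\bar X^2)\in R_{q,F}\bigr).
\]
For a (C) atom, put $Y_q^1=[\bar X^1\in R_{I,q}]$ and $Y_q^2=[\bar X^2\in R_{q,F}]$. The class word of $k$ in $L$ is $w_k(\bar X^1)w_k(\bar X^2)$, where one factor may be empty. So the atom holds if and only if, for every $k\in K(L_1)\cup K(L_2)$, some state $q$ satisfies
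\[
\bigl(k\in K(Y^1_q)\vee(k\notin K(L_1)\wedge q\in I)\bigr)\wedge
\bigl(k\in K(Y^2_q)\vee(k\notin K(L_2)\wedge q\in F)\bigr).
\]
This is a (K) atom.

\paragraph{Pre-image under restriction and slicing.}
Suppose first that $L$ is the restriction of $L_0$ to a marking $Y$. The markings of $L$ correspond to the subsets of $Y$, and the atoms (K), (E), (P) and (N) are unchanged. Let $\pi$ be the morphism that erases labels with $Y$-bit $0$ and deletes the $Y$-bit from the others. Replace the language $R$ by $\pi^{-1}(R)$ in (G) atoms. Replace it by $\pi^{-1}(R\cup\{\varepsilon\})$ in (C) atoms, since a class may disappear.

For a slice, a (G) atom cuts $L_0$ into three intervals, $Y$ is the middle one, and their cardinalities satisfy~\eqref{eq:slice}.

\paragraph{Pre-image under $\op{scan}$.}
For each test we define the marking $B$ of the positions of $L_0$ where it succeeds. For (T1) we use (E) atoms, and for (T2) we use Lemma~\ref{lem:adjacent}. For (T3), a (K) atom says that $\psi$ holds for all keys in $K(B)$ and for no key of the complement of $B$.

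Next, use markings to assign to each position a pair $(q,v)\in Q\times V$. Together with the test results, this pair determines the step that $M$ takes there. A (G) atom says that the first position has state $q_0$, and that every later position has the state produced at its predecessor. A (C) atom says that the first position of each class has value $v_0$, and that every later one has the value written at its predecessor in the class. By induction on positions, the only solution is the actual run of $M$.

We can therefore define the marking $Y_f$ of the positions where $M$ outputs through $f$. Put $Y=\bigcup_fY_f$. Since $\kappa\circ f=\kappa$, the atoms (G), (C), (K) and (N) are translated as for the restriction to $Y$. An (E) atom for $X$ and $R$ becomes the conjunction over $f$ of the (E) atoms for $X\cap Y_f$ and $f^{-1}(R)$. For a (P) atom, guess $f$, require $X\subseteq Y_f$, and replace the CEFA by its pre-image under $f$. \qed
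\end{proof}

\subsection{From marking constraints to vector addition systems}\label{sec:vass}

Applying Lemma~\ref{lem:preimage} in reverse topological order leaves a marking constraint on input lists. Every tuple of lists consists of restrictions of a single list. By the rule for restrictions, we may therefore assume that there is only one list variable. We also guess a disjunct, so that the constraint is a conjunction of atoms.

Let $X_1,\dots,X_n$ be its markings and $\Gamma=\{0,1\}^n$ the set of labels. The (G) atoms combine into one regular language $R_G\subseteq\Gamma^*$, and the (C) atoms into one regular language $R_C\subseteq\Gamma^*$. The (E) atoms give, for each label $\gamma$, a regular language $E_\gamma$ of permitted elements.

For each (P) atom, guess the label of its position. Let $\gamma_1,\dots,\gamma_m$ be the distinct guessed labels. Add to $R_G$ that each $\gamma_j$ occurs exactly once, and that the marking of each (P) atom consists of the position with its guessed label. Let $\aut_j$ be the product of an NFA for $E_{\gamma_j}$ with the CEFAs of the atoms assigned to $\gamma_j$. Its cost variables $\bar c_j$ can be taken fresh, by adding equations to the (N) atoms. Let $\autb_j$ be a CEFA for
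\[
\{(\kappa(u),\bar c):(u,\bar c)\in\Lang(\aut_j)\}.
\]

A \emph{type} is a nonempty subset of $\Gamma$. The type of a class is the set of labels occurring in it. A \emph{typed set} is a finite set $U$ of strings with a type $\tau(k)$ for each $k\in U$. A labelled list determines a typed set of keys, in which $k\in K(X_i)$ if and only if some label in $\tau(k)$ has its $i$th bit set. Hence there is a key formula $\Psi$, with one argument per type, expressing the following:
\begin{itemize}
\item all (K) atoms hold;
\item $\gamma\in\tau(k)$ implies that $k$ belongs to the regular language $\kappa(E_\gamma)$;
\item for each $j$, exactly one key has $\gamma_j$ in its type. We call this key $z_j$.
\end{itemize}

We now describe positions and keys separately. Let $\mathbf W$ be the set of pairs $(\bar\ell,\bar n)$ for which there are a word of $R_G$ and a partition of its positions such that
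\begin{itemize}
\item each label $\gamma$ occurs $\ell_\gamma$ times,
\item each part spells a word of $R_C$, and
\item exactly $n_\tau$ parts have type $\tau$.
\end{itemize}
Let $\mathbf S$ be the set of tuples $(\bar n,\bar c_1,\dots,\bar c_m)$ for which some typed set satisfies $\Psi$, has $n_\tau$ keys of each type $\tau$, and has $(z_j,\bar c_j)\in\Lang(\autb_j)$ for all $j$.

\begin{lemma}\label{lem:split}
The conjunction is satisfiable with the guessed labels if and only if there are $(\bar\ell,\bar n)\in\mathbf W$ and $(\bar n,\bar c_1,\dots,\bar c_m)\in\mathbf S$ that extend to a solution of the \textup{(N)} atoms. Here $|X_i|$ is read as the sum of the $\ell_\gamma$ over the labels with $i$th bit set.
\end{lemma}
\begin{proof}
A solution provides both witnesses, namely its labelled classes and its typed set of keys.

Conversely, take the two witnesses. They share $\bar n$, so there is a type-preserving bijection from the parts to the keys. Consider a position with label $\gamma\notin\{\gamma_1,\dots,\gamma_m\}$ whose part is sent to $k$. Since $k\in\kappa(E_\gamma)$, we can put there an element of $E_\gamma$ with key $k$. The part containing the position labelled $\gamma_j$ is sent to $z_j$. At that position we put an element $u$ with $\kappa(u)=z_j$ and $(u,\bar c_j)\in\Lang(\aut_j)$. The classes of the resulting list are the given parts, and its typed set of keys is the given one. So all atoms hold. \qed
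\end{proof}

\begin{lemma}\label{lem:W}
$\mathbf W$ is effectively a Petri set.
\end{lemma}
\begin{proof}
This is the usual simulation of data automata~\cite{BDMSS11}. Take a deterministic automaton for $R_C$ whose state also records the set of labels read. The VASS has one counter for each of its states, holding the number of unfinished parts in that state. It guesses a word of $R_G$ letter by letter. For a letter $\gamma$ it increments $\ell_\gamma$, and it either starts a new part or removes one from a counter. It then increments the counter of the successor state under $\gamma$. At any time it may finish a part that is in an accepting state, by decrementing that counter and incrementing the appropriate $n_\tau$. The runs that end with all state counters zero correspond to the required partitions. \qed
\end{proof}

\subsection{Generating the keys}\label{sec:keys}

\begin{lemma}\label{lem:lex}
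For the lexicographic order, $\mathbf S$ is effectively a Petri set.
\end{lemma}
\begin{proof}
View a nonempty finite prefix-closed set of words as a tree in which each node is labelled by its last letter. A \emph{decorated trie} is such a tree with two further kinds of label.
\begin{itemize}
\item Some nodes carry a type, and the resulting typed set satisfies $\Psi$.
\item For each $j$, exactly the prefixes of $z_j$ carry a \emph{step} $(j,p,a,q)$. Here $p,q$ are states of $\autb_j$, and $a$ is the last letter of the node, or $\varepsilon$ at the root. Along the branch, each step begins in the state where the previous one ends. The first begins in an initial state, and the last ends in a final state.
\end{itemize}
The prefix order, the lexicographic order and regular properties of nodes are MSO-definable in such trees. So a top-down tree automaton recognises the decorated tries.

The vectors that count their labels form a Petri set. The VASS has one counter for each state of the tree automaton, holding the number of \emph{open} nodes, which have received that state but have not been expanded. Initially only the root is open. To \emph{expand} a node, the VASS decrements its counter, chooses a transition, counts the label, and increments the counters of the children. The tree is complete when no node is open.

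It remains to recover the costs. For a step $t=(j,p,a,q)$, let $P_t$ be the regular language of transition sequences of $\autb_j$ that lead from $p$ to $q$ and read $a$. The accepting runs on $z_j$ are exactly the sequences obtained from a chain of steps by replacing each $t$ with a member of $P_t$. These choices are independent of each other. Parikh's theorem, applied to $(\bigcup_t t\,P_t)^*$, therefore shows that the relation between the numbers of steps and the possible costs $\bar c_1,\dots,\bar c_m$ is semilinear. Intersecting with this relation and projecting gives $\mathbf S$. \qed
\end{proof}

The radix order needs more than a tree automaton. Over two letters, a set whose greatest key has length $\ell$ can have any size from $1$ to $2^{\ell+1}-1$. Thus $\mathbf S$ need not be semilinear, whereas the label counts of a regular tree language always are. If keys are padded to a common length, the difficulty is that all leaves of the trie must lie at the same depth. We show that it is enough to bound their depth from above, which a VASS can do.

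\begin{lemma}\label{lem:radix}
For the radix order, $\mathbf S$ is effectively a Petri set.
\end{lemma}
\begin{proof}
\emph{Padding.} Add a new least letter $\square$. On a typed set $U\subseteq\square^*\Sigma^*$, we evaluate $\Psi$ by reading $\le$ as the lexicographic order of the padded words, and by applying the regular predicates after erasing $\square$. Recall that $\Psi$ has no prefix atoms in this case. We also let each $\autb_j$ ignore $\square$. Call $U$ \emph{uniform} if all its words have the same length. On a uniform set, erasing $\square$ is injective and turns the lexicographic order into the radix order. Hence $\mathbf S$ is the set of tuples obtained from uniform typed sets satisfying $\Psi$.

Take a complete deterministic automaton $\mathcal D$ whose state after a word determines whether the word lies in $\square^*\Sigma^*$ and, if so, which regular predicates of $\Psi$ it satisfies. Let $h$ be its number of states, and put $d=h!$. Call $U$ \emph{stretchable} if the following hold.
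\begin{enumerate}
\item[(i)] Each word of $U$ has the form $uv$ with $|v|=h$ and $|u|$ divisible by $d$. We call $u$ its \emph{stem}.
\item[(ii)] No stem is a proper prefix of another stem.
\item[(iii)] The words $z_1,\dots,z_m$ all have the maximum length in $U$.
\end{enumerate}
We claim that uniform sets and stretchable sets satisfying $\Psi$ give the same tuples. A uniform set becomes stretchable when a suitable power of $\square$ is put in front of all its words, and this changes neither the truth of $\Psi$ nor the costs.

\emph{Stretching.} For the converse, let $U$ be stretchable and nonempty, with maximum length $N$. For each state $r$ of $\mathcal D$ that lies on a cycle, fix a word $c_r$ of length $d$ leading from $r$ to $r$. It exists because $r$ lies on a cycle of length at most $h$, and that length divides $d$.

Take $uv\in U$ with stem $u$. By (i), its length is $N-\ell d$ for some $\ell\ge0$. While reading $v$ after $u$, the automaton visits $h+1$ states, so one of them lies on a cycle. Write $v=v'v''$, where $v'$ is the shortest prefix such that the state $r$ reached by $uv'$ lies on a cycle. Call $uv'$ the \emph{head} of the word, and replace the word by
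\[
uv'\,c_r^{\ell}\,v'',
\]
keeping its type. The new word has length $N$ and reaches the same state of $\mathcal D$. So it lies in $\square^*\Sigma^*$ and satisfies the same predicates. By (iii), the words $z_j$ are unchanged.

The replacement preserves the strict lexicographic order. Suppose first that two words have different heads. Then neither head is a prefix of the other: this follows from (ii) if the stems differ, and from the minimality of $v'$ if they agree. So the comparison is decided within the heads, which are unchanged. Suppose next that the heads are equal. By (ii) the stems are then equal, so the words have the same length, and the same factor is inserted after their common head. In both cases the comparison is unaffected.

The new set is therefore uniform, is isomorphic to $U$ for all atoms of $\Psi$, and has the same words $z_j$. This proves the claim.

\emph{Generating stretchable sets.} Define decorated tries as in Lemma~\ref{lem:lex}, over the padded alphabet, for typed sets $U\subseteq\square^*\Sigma^*$ that satisfy $\Psi$, (i) and (ii). These conditions are MSO-definable, so a tree automaton recognises the tries. We may assume that its states determine the node labels. If $m=0$, condition (iii) is empty and the earlier VASS applies. Otherwise we must generate exactly the tries in which all $z_j$ have maximum depth. These represent all stretchable sets satisfying $\Psi$, since the tree can be taken to consist of the prefixes of $U$.

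Call a node \emph{tracked} if it carries a step. There are at most $m$ tracked nodes at each depth. The VASS keeps the open tracked nodes in its finite control, and the other open nodes in two banks of counters. It works in rounds $0,1,2,\dots$. In round $t$ it expands all tracked nodes that were open when the round began, and any number of nodes from bank $t\bmod2$. Untracked children go to the other bank. The VASS requires all of $z_1,\dots,z_m$ to be expanded in the same round, and it stops after that round. Both banks must then be empty.

Each node is expanded in a later round than its parent. So a node of depth $t$ is expanded in round $t$ or later, and exactly in round $t$ if it is tracked. Thus the $z_j$ have equal depth, and no node is deeper. Conversely, any such trie is generated by expanding all nodes of depth $t$ in round $t$. The costs are recovered as in Lemma~\ref{lem:lex}. \qed
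\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:strings}, \ref{lem:preimage} and~\ref{lem:split} reduce satisfiability to a finite disjunction of questions about sets $\mathbf W$ and $\mathbf S$. These are Petri sets by Lemmas~\ref{lem:W}--\ref{lem:radix}. The values of $\bar\ell,\bar c_1,\dots,\bar c_m$ that extend to solutions of the (N) atoms form a semilinear set. By the closure properties of Petri sets, each question is an instance of VASS reachability, and an initial nondeterministic choice combines them into one instance.

Each elimination of a variable takes elementary time, and there are linearly many eliminations. The translation from MSO to tree automata is primitive recursive, and the remaining constructions are elementary. The whole reduction is therefore primitive recursive, and the bound follows from~\cite{LS19}. \qed
\end{proof}

\section{Hardness and Undecidability}\label{sec:lower}

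\subsection{Hardness}

The complexity in Theorem~\ref{thm:main} does not come from key formulas or elaborate loops. Two calls of a library function are enough.

\begin{theorem}\label{thm:hard}
Satisfiability of single-parse formulas is \Ack-complete. For either order, it is hard for each of the following, where the formula is fixed except for one regular expression.
\begin{enumerate}
\item[(a)] A string is split, and the list is stably sorted by key in ascending and in descending order. The condition consists of three regular constraints.
\item[(b)] A string is split, and duplicates are removed once from the left and once from the right. Here $\kappa$ is the identity, and the condition consists of three regular constraints and one equation between lengths of filtered lists.
\end{enumerate}
\end{theorem}
\begin{proof}
We reduce from VASS reachability. We may assume that the initial and final states differ and that every transition increments or decrements a counter. Number the counters and the transitions from $1$. A path from the initial to the final state is a run from zero to zero if and only if its steps can be partitioned into pairs, each consisting of an increment and a later decrement of the same counter. In both parts we use $L=\op{list}(\op{split}_{\#}(x))$ and a constraint $x\in e$. Regular constraints on a list $L'$ are imposed on $\op{join}_{\#}(\op{seq}(L'))$.

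(a) If transition $i$ acts on counter $c$ with sign $\sigma\in\{+,-\}$, represent it by any element of $a^cb^*t^i\sigma$. The expression $e$ says that $L$ represents a path from the initial to the final state. Let $\kappa$ erase all letters except $a$ and $b$, so that each class concerns a single counter. Require that the signs spell a word of $(+-)^*$ in both
\[
\op{sort}(L)\qquad\text{and}\qquad\op{rev}(\op{sort}(\op{rev}(L))).
\]
The second list is the stable descending sort of $L$.

Given a run, give each of its pairs a separate power of $b$. Every class then spells $+-$, and the constraints hold.

Conversely, let $w_1,\dots,w_r$ be the sign words of the classes in increasing order of keys. Both $w_1\cdots w_r$ and $w_r\cdots w_1$ lie in $(+-)^*$. The first fact shows that $w_1$ alternates and begins with $+$, and the second that it ends with $-$. So $w_1\in(+-)^+$. Removing $w_1$ from both words and repeating shows that every $w_i$ lies in $(+-)^+$. Pairing consecutive positions within the classes shows that the path is a run.

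(b) Represent the same transition by two consecutive elements: a \emph{header} from $\sigma t^ib^*$ and a \emph{token} from $a^cb^*$. Again $e$ says that $L$ represents a path. Put
\[
L_1=\op{dedup}(L),\qquad L_2=\op{rev}(\op{dedup}(\op{rev}(L))).
\]
Use $\op{filter}$ and $\op{len}$ to say that $L_1$ has as many headers as $L$. The headers are then pairwise distinct, so all of them survive in both lists. Require that a header is immediately followed by a token in $L_1$ exactly when its sign is $+$, and in $L_2$ exactly when its sign is $-$.

These constraints say that the token of a step is a first occurrence exactly when the step is an increment, and a last occurrence exactly when it is a decrement. Equivalently, each token value occurs exactly twice, first at an increment and then at a decrement. Such tokens can be chosen if and only if the path is a run, and distinct headers can always be chosen.

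Completeness follows with Theorem~\ref{thm:main}. \qed
\end{proof}

\subsection{Relaxing the restrictions}

\begin{theorem}\label{thm:tight}
For either order, satisfiability becomes undecidable if the single-parse fragment is changed in any one of the following ways:
\begin{enumerate}
\item[(a)] \textup{(S1)} is dropped;
\item[(b)] \textup{(S2)} is dropped;
\item[(c)] \textup{(S3)} is dropped;
\item[(d)] each list operation may choose between two key functions;
\item[(e)] the condition may contain an equality of two lists.
\end{enumerate}
In \textup{(a)--(c)}, $\kappa$ can be the identity, and no list operations other than concatenation and $\op{sort}$ are needed.
\end{theorem}
\begin{proof}
Let $f,g:A^*\to B^*$ again be an instance of PCP.

(a) The formula of Proposition~\ref{prop:undec} violates only (S1).

(b) In that formula, replace the three uses of $x$ by three variables, each defined as $\op{nth}(L,0)$ for the same input list $L$ and constrained to $A^+$. Now only (S2) fails.

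(c) For an input list $L$, put $L'=\op{sort}(L)$ and $y=\op{join}_\varepsilon(\op{seq}(L))$. Require
\begin{gather*}
y\in a^*,\qquad\op{len}(L)=n,\qquad\op{strlen}(y)=p,\\
\op{strlen}(\op{nth}(L',0))=\op{strlen}(\op{nth}(L',n-1))=m.
\end{gather*}
Both orders compare words in $a^*$ by length, so all elements of $L$ equal $a^m$. For positive integers $m,n,p$, a solution therefore exists if and only if $p=mn$. With one such list per multiplication, we can express any Diophantine equation over the positive integers, and solvability of these is undecidable~\cite{Mat93}. Only the terms $\op{strlen}(y)$ violate the definition.

(d) Take inputs $x\in0A^+$ and $y\in1A^+$. Let $\kappa_1$ delete the first letter. Let $\kappa_2$ be a rational function with $\kappa_2(0w)=f(w)$ and $\kappa_2(1w)=g(w)$ for $w\in A^*$. Require $\op{dedup}([x]\cdot[y])$ to have length $1$ under each key function. This says that $x=0w$, $y=1w$ and $f(w)=g(w)$ for some $w\in A^+$.

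(e) Require $L$ to consist of one-letter elements that spell a word of
\[
\{0f(a)1g(a):a\in A\}^+.
\]
One scan keeps the letters of $B$ whose most recent marker is $0$, and another keeps those whose most recent marker is $1$. The two results can be equal if and only if the instance has a solution. \qed
\end{proof}

\section{Related work}\label{sec:related}

\textbf{String constraint solving.}
Straight-line constraints with transducers were introduced by Lin and Barcel\'o~\cite{LB16}. Backward propagation was developed in~\cite{CHLRW19}, extended to integers in~\cite{ATVA20}, and extended to string sequences in~\cite{HCRSW25}. The separator encoding and the backward phase of Lemma~\ref{lem:strings} come from these papers. The chain-free fragment~\cite{AADHJ19} also gains decidability by limiting how often a variable is used. Some negative comparisons between a fixed number of strings are decidable, including disequalities~\cite{LB16,CHHHL25} and negated containment~\cite{HHHL25}. On the other side, a recent preprint proves word equations with length constraints undecidable~\cite{Gambhir26}. None of these fragments includes sorting or duplicate removal.

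\smallskip
\noindent\textbf{Sequences and collections.}
Je\.z et al.~\cite{JLMR23} decide sequence theories by means of parametric automata, which compare elements with finitely many parameters. Streaming data-string transducers~\cite{AC11} compare elements with finitely many registers during a single pass. DueList~\cite{GFM26} handles lists with map and fold by abstraction refinement and may return unknown. Logics of collections support cardinalities and an order on the elements~\cite{KPS10}, but do not record positions.

\smallskip
\noindent\textbf{Data words.}
Atoms (G) and (C) are essentially the data automata of Boja\'nczyk et al.~\cite{BDMSS11}, and the dictionary of a scan is the class memory of Bj\"orklund and Schwentick~\cite{BS10}. Lemma~\ref{lem:W} follows~\cite{BDMSS11}, as does the idea of pairing increments with decrements in Theorem~\ref{thm:hard}. Part (a) of that theorem shows that stable sorting enforces the pairing without any explicit equality test. Ordering the data is delicate: two-variable logic with order and successor on positions and an order on data is undecidable~\cite{BDMSS11,SZ12}, while several weaker signatures are decidable~\cite{SZ12,MZ13}.

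The closest model to marking constraints is Tan's ordered-data automaton~\cite{Tan14}. It reads the types of the data values in increasing order, and it has a variant for strings under the prefix order. Matching two structures by counting types, as in Lemma~\ref{lem:split}, appears there and in the combination method of Wies, Piskac and Kuncak~\cite{WPK09}. Tan's automata have elementary emptiness and lack general regular conditions on class words, which stable sorting and duplicate removal require. The new ingredients here are the closure of the combined constraints under list operations (Lemma~\ref{lem:preimage}) and the treatment of keys as strings with observable lengths, in particular under the radix order (Lemma~\ref{lem:radix}). The rounds in that lemma are a form of the classical weak computation by Petri nets~\cite{Hack76}.

\section{Conclusion}\label{sec:conc}

Sorting, grouping, duplicate removal and membership can be added to the straight-line theory of string sequences, provided that formulas are single-parse and use one key and one order. Satisfiability is then \Ack-complete, and none of the three data-flow restrictions can simply be dropped. We have not implemented the procedure. Our results do not cover formulas that mix the lexicographic and radix orders. They also leave open the exact complexity when the only comparing operation is $\op{sort}$ with the identity key, a case to which neither reduction of Theorem~\ref{thm:hard} applies.

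\end{document}
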